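# Hashing-based Discrete Integration with Optimal Dependence on Dimension, Precision, Tolerance and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete integration asks for the total weight of the witnesses of a boolean formula. For $n$ variables and $p$-bit weights, de Colnet and Meel approximate it within a factor $2\sqrt2$, with confidence $1-\delta$, by two dual algorithms. These make $O(n\log p\log(n/\delta))$ and $O(p\log n\log(p/\delta))$ calls to an NP oracle that takes a weight threshold and a system of XOR constraints.

We determine the number of such calls as a function of all four parameters. Let $m=\min(n,p)$ and $K=\varepsilon^{-2}\log(1/\delta)$. Our algorithm returns a $(1+\varepsilon)$-approximation after
$$O\left(\log(n+p)+K+\frac{m}{\log(2+m/K)}+\frac{m\log(1/\delta)}{\log^2 m}\right)$$
calls. We prove a matching black-box lower bound for all $\varepsilon\ge2^{-n/3}$ and $\delta\ge2^{-n}$. The last term is caused by the linearity of XOR constraints: it is divided by exactly $t$ when a query may contain a disjunction of $t\le m^{1/60}$ systems. When $n$ and $p$ are polynomially related and $\varepsilon\ge m^{-1/30}$, the optimal number of calls can be made in a constant number of parallel rounds.

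## 1 Introduction

An instance of discrete integration, or weighted model counting, is a formula $F$ over $n$ variables together with a weight function $\rho$ whose values have $p$ bits. The goal is to compute the sum $W$ of the weights of the witnesses of $F$. The problem is #P-hard [17], so one looks for approximations. Hashing-based techniques provide them with guarantees, and their cost is measured in calls to a solver.

Ermon et al. [9] introduced WISH, which maximizes the weight under random XOR constraints. Chakraborty et al. [4] sliced the witnesses by weight and counted each slice. De Colnet and Meel [6] placed both ideas in one framework, with an NP oracle that decides whether some witness of weight at least $u$ satisfies a given XOR system. Their version of WISH makes $O(n\log p\log(n/\delta))$ calls, their algorithm SWITCH makes $O(p\log n\log(p/\delta))$ calls, and both guarantee a factor $2\sqrt2$. AdaWISH [7] uses monotonicity to skip queries of WISH, with savings that depend on the instance. Maity et al. [14] optimize over several hash cells at once to improve the factor over larger alphabets.

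Our main contribution is to settle the complexity of the problem for this oracle. We also allow queries of *width* $t$, which contain a disjunction of $t$ XOR systems. The oracle of [6] has width 1. Put
$$m=\min(n,p),\qquad L=\log(1/\delta),\qquad K=L/\varepsilon^2,$$
$$Q_t=K+\frac{m}{\log(2+m/K)}+\frac{mL}{t\log^2m}.$$
For $t\le m^{1/60}$, our algorithm SWISH computes an $(\varepsilon,\delta)$-approximation with $O(\log(n+p)+Q_t)$ calls (Theorem 1). This is optimal whenever $\varepsilon\ge2^{-n/3}$ and $\delta\ge2^{-n}$ (Theorem 3). Three consequences follow.

- **Duality.** For fixed $\varepsilon$ and $t=1$, the complexity is $\Theta(\log(n+p)+m\log(m/\delta)/\log^2m)$. The symmetry between $n$ and $p$, which [6] observed for two algorithms, thus belongs to the problem itself. For $p=\Theta(n)$ we save a factor $\Theta(\log^3n)$ over both algorithms at every confidence level.
- **Tolerance.** For fixed $\delta$, tolerance $m^{-0.49}$ has the same order of cost as a factor 2. No copies of $F$ and no new variables are needed. This gives the extension to arbitrary precision discussed in [6, Section 4.4].
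- **Confidence.** Take $p=n$, fixed $\varepsilon$ and $L=n^{1/60}$. Single XOR systems then need $\Theta(n^{61/60}/\log^2n)$ calls, however they are chosen, while disjunctions need only $\Theta(n/\log n)$.

A second contribution concerns parallelism. The binary searches of [6] take $\Theta(\log p)$ or $\Theta(\log n)$ rounds. In a wide range of parameters, we make the optimal number of calls in $O(1)$ rounds (Theorem 2).

Our lower bounds concern algorithms that, like WISH and SWITCH, see the instance only through the oracle. Black-box bounds of this kind for unweighted counting appear in [16,3]. They do not apply to methods that encode $\rho$ into a larger formula. For literal weights, such a method makes $O(K\log n')$ calls on a formula with $n'$ variables [8]. Theorem 1 can be applied to that unweighted formula too, and gives $O(K+\log n')$ calls. For unweighted counting with fully random subsets in place of XOR systems, this additive form is known from group testing [1]. Our constants are large, and we make no claim about practical performance.

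Section 2 fixes notation. Section 3 reduces integration to the construction of an envelope of the tail function, and Section 4 constructs one. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Notations

Logarithms are in base 2. Powers of two may have negative exponents. Hidden constants are absolute unless stated otherwise.

**Weight and tail functions.** Let $w(\sigma)=\rho(\sigma)$ if $\sigma\models F$, and $w(\sigma)=0$ otherwise. Scaling by $2^p$ makes all weights integers and at most doubles $p$. We therefore take $w:\{0,1\}^n\to\{0,\dots,2^p-1\}$, with $n,p\ge2$. The tail function is $\tau(u)=|\{\sigma:w(\sigma)\ge u\}|$, so that $W=\sum_{u\ge1}\tau(u)$.

**Approximations.** Let $0<\varepsilon\le2$ and $0<\delta\le1/4$. An $(\varepsilon,\delta)$-approximation lies in $[W/(1+\varepsilon),(1+\varepsilon)W]$ with probability at least $1-\delta$.

**Cells.** A *cell* is the solution set of an XOR system, so it is empty or an affine subspace of $\mathbb F_2^n$. A *random cell of depth* $k\ge0$ is defined by $k$ independent uniform XOR constraints. It contains each assignment with probability $2^{-k}$, and these events are 3-wise independent [12]. Let $Z$ be the number of points of a fixed set in such a cell, and let $\mu=\mathbb EZ$. Markov's inequality, Chebyshev's inequality and expansion of $Z^3$ give
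$$\Pr[Z>0]\le\mu,\qquad \Pr[Z=0]\le1/\mu,\qquad \mathbb EZ^3\le\mu+3\mu^2+\mu^3\le3(\mu+\mu^3).\tag{1}$$

**Oracles.** Let $V$ be a union of at most $t$ cells. An *NP query of width* $t$ asks, for an integer $u\ge1$, whether some $\sigma\in V$ has $w(\sigma)\ge u$. An *MPE query of width* $t$ returns the value $\max_{\sigma\in V}w(\sigma)$, or 0 if $V$ is empty. One MPE query answers the corresponding NP query. By default, a query is an NP query. All query bounds are worst-case bounds.

**Concentration.** Let $X$ be a sum of independent variables in $[0,1]$, and let $\mu\ge\mathbb EX$. We use the Chernoff bounds
$$\Pr[X\ge(1+x)\mu]\le e^{-x^2\mu/(2+x)},\qquad \Pr[X\le\mathbb EX-y]\le e^{-y^2/(2\mathbb EX)}.$$
If each of $r$ independent events has probability at most $\eta$, then
$$\Pr[\text{at least half of them occur}]\le(4\eta)^{r/2}.\tag{2}$$

## 3 A Sampling Framework for Discrete Integration

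The framework of [6] estimates every rectangle under the tail function. We proceed differently, in two steps:

1. make rough guesses of the areas of the rectangles;
2. use the guesses for importance sampling, in such a way that wrong guesses increase the variance but cause no bias.

In Sections 3 and 4 we assume $\varepsilon\le1$. This changes $Q_t$ by at most a constant factor.

### 3.1 From discrete integration to a window of levels

Assume $W>0$, and define
$$h=\lfloor\log\max_\sigma w(\sigma)\rfloor,\qquad \ell=\max\bigl(0,\,h-n-\lceil\log(8/\varepsilon)\rceil\bigr),\qquad I=\{\ell,\dots,h\}.$$
The elements of $I$ are called *levels*. There are at most $m+\log(1/\varepsilon)+5$ of them. Let $W_I=\sum_{u\ge2^\ell}\tau(u)$. If $\ell>0$, the omitted terms sum to at most $2^{\ell+n}\le\varepsilon2^h/8$. Hence
$$(1-\varepsilon/8)W\le W_I\le W.\tag{3}$$
The rectangle at level $i$ has area $g_i=2^i\tau(2^i)$. We have
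$$2^i\le g_i\le W,\qquad g_{i+1}\le2g_i,\qquad \sum_{i\in I}g_i\le2W.\tag{4}$$
The last inequality holds because each $\sigma$ contributes at most $2w(\sigma)$.

Let $a$ be a power of two. A *probe of level $i$ at scale $a$* is a query with threshold $2^i$ on a fresh random cell of depth $\max(0,\log a-i)$. It satisfies
$$\Pr[\mathrm{YES}]\le g_i/a,\qquad \Pr[\mathrm{NO}]\le a/g_i.\tag{5}$$
For $a\ge2^i$ this follows from (1). For $a<2^i$ the answer is always YES, and $g_i/a>1$.

Binary search on the depth goes back to [16,5]. We need a version that tolerates noise, in the spirit of [10].

**Lemma 1.** *Let $i\in I$, let $x\le y$ be integers with $g_i\le2^y$, and let $0<\eta\le1/2$. Put $G=\max(g_i,2^x)$. There is a procedure $\mathsf{Locate}(i,x,y,\eta)$ that makes $O(\log(2+y-x)+\log(1/\eta))$ probes and, except with probability $\eta$, returns a power of two in $[G,2^{16}G]$.*

*Proof.* Maintain an interval $[x',y']$ meant to contain $\log G$, starting from $[x,y]$. While $y'-x'\ge16$, put $k=\lfloor(y'-x')/4\rfloor$ and make $r=4+4\lceil\log(1/\eta)/k\rceil$ probes at scale $2^{x'+2k}$. If more than half say YES, raise $x'$ to $x'+k$. Otherwise lower $y'$ to $x'+3k$. At the end, return $2^{y'}$.

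A step can lose $\log G$ in two ways. Either $\log G<x'+k$ and at least half the probes say YES, or $\log G>x'+3k$ and at least half say NO. In the second case $G=g_i$. By (5), each such answer has probability at most $2^{-k}$. Since $k\ge4$, (2) bounds the probability of a loss by $2^{-kr/4}\le\eta2^{-k}$.

Each step shortens the interval by at least $k$, which is at least 4 and at least a fifth of its length. The values of $k$ are therefore distinct and decrease geometrically. Summing the error probabilities and the values of $r$ gives the lemma. ∎

### 3.2 From decision queries to unbiased counting

The oracle does not return witnesses, so enumerating a cell is too expensive. We apply instead the randomized telescoping technique of Rhee and Glynn [15].

**Lemma 2.** *Fix a cell and a threshold $u\ge1$, and let $Z$ be the number of assignments in the cell with $w(\sigma)\ge u$. With at most $1+4Z$ queries in expectation, one can compute $\widehat Z$ such that $\mathbb E\widehat Z=Z$ and $\mathbb E\widehat Z^2\le12Z^3$.*

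*Proof.* Take a sequence of fresh random XORs. Group the $Z$ assignments by their values under the first $j$ XORs, and let $Y_j$ be the number of nonempty groups. Put $Y_{-1}=0$. Independently draw $J\ge0$ with $\Pr[J=j]=\pi_j=\frac13(\frac23)^j$, and return
$$\widehat Z=(Y_J-Y_{J-1})/\pi_J.$$
Querying the cell, and then both halves of each nonempty group, finds $Y_0,\dots,Y_J$ with at most $1+2JZ$ queries. Since $\mathbb EJ=2$, the expected cost is as claimed.

The difference $Z-Y_j\ge0$ is at most the number of pairs not yet separated, whose mean is $\binom Z22^{-j}$. Thus $\mathbb E\widehat Z=\lim_j\mathbb EY_j=Z$. For $j\ge1$,
$$\mathbb E(Y_j-Y_{j-1})^2\le Z\,\mathbb E(Z-Y_{j-1})\le Z^32^{-j},$$
and the final bound also holds for $j=0$. Hence $\mathbb E\widehat Z^2\le3Z^3\sum_{j\ge0}(3/4)^j=12Z^3$. ∎

### 3.3 From unbiased counting to integration

The cube in Lemma 2 is the highest power that 3-wise independence controls. It determines how we measure the quality of a guess.

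**Definition 1.** *For $R\ge1$, an $R$-envelope is a family of powers of two $a_i\ge2^i$, for $i\in I$, such that*
$$\sum_{i\in I}\left(a_i+\frac{g_i^3}{a_i^2}\right)\le RW.$$

**Lemma 3.** *Given $R$, an $R$-envelope $a$ and $\varepsilon'\in[\varepsilon,1]$, a procedure $\mathsf{Sample}(a,R,\varepsilon')$ returns an $(\varepsilon',\delta)$-approximation of $W$ with $O(R^3L/\varepsilon'^2)$ queries.*

*Proof.* Let $A=\sum_ia_i\le RW$. A *trial* picks a level $i$ with probability $a_i/A$, a uniform integer $u\in[2^i,2^{i+1})$, and a random cell of depth $\log a_i-i$. It outputs $A\widehat Z$, with $Z$ and $\widehat Z$ as in Lemma 2.

Given $i$ and $u$, the mean of $Z$ is $2^i\tau(u)/a_i\le g_i/a_i$. Averaging gives $\mathbb EZ=W_I/A$, so a trial has mean $W_I$. By (1), (3) and the inequality $g_i\le a_i+g_i^3/a_i^2$,
$$\mathbb EZ^3\le\frac3A\sum_i\left(g_i+\frac{g_i^3}{a_i^2}\right)\le\frac{6RW}{A}\le7R\,\mathbb EZ.$$
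The second moment of a trial is therefore at most $72R^2W^2$. Since $(\mathbb EZ)^3\le\mathbb EZ^3$, we also get $\mathbb EZ\le\sqrt{7R}$. So a trial makes $O(R)$ queries in expectation.

By Chebyshev's inequality, the average of a batch of $O(R^2/\varepsilon'^2)$ trials is within $\varepsilon'W/4$ of $W_I$ with probability at least $15/16$. Abort a batch, with value 0, if it exceeds 16 times our bound on its expected cost. A batch then fails with probability at most $1/8$.

Return the median of $2\lceil L\rceil+1$ batches. By (2) and (3), it is within $\varepsilon'W/2$ of $W$ except with probability $\delta$. This suffices because $1-\varepsilon'/2\ge1/(1+\varepsilon')$. ∎

## 4 Algorithms

### 4.1 Discrete integration by sieving: SWISH

We now describe SWISH (Sieved Weighted Integration by Sampling and Hashing). Let $D_0$ be a sufficiently large absolute constant. Let $D=2^d$ be the least power of two such that
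$$D\ge D_0\qquad\text{and}\qquad N:=D^{30}\ge m+\log(1/\varepsilon)+5.$$
Then $|I|\le N$. The width satisfies $t\le m^{1/60}\le\sqrt D$.

A partition of $I$ into *blocks of length $k$* is a partition into intervals of $k$ levels, except that the last may be shorter. The *base* of a block is its lowest level. By (4), an upper bound on the area at the base gives upper bounds throughout the block. Monotonicity is used to skip queries in [7] as well.

Once $\gamma$ has been computed in line 2, to *measure* level $i$ means to call
$$\mathsf{Locate}\bigl(i,\ \log(\gamma/N),\ N+\log\gamma,\ \delta/N\bigr).$$
The constant $C_0$ is that of Lemma 6. The pseudocode covers the case $L\le D$. Larger values of $L$ are handled in the proof of Theorem 1.

**Algorithm 1** $\mathsf{SWISH}(F,\rho,\varepsilon,\delta)$

1. Return 0 if $F$ has no witness. Otherwise find $h$ by binary search and form $I$.
2. Set $\gamma\leftarrow\mathsf{Locate}(\ell,\ell,\ell+n,\delta)$.
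3. Select each level independently with probability $D^4/N$, and measure the selected levels.
4. Let $\theta$ be the $(D^2/2)$-th largest measured value, or $\gamma/N$ if there are too few values. Set $\lambda\leftarrow D^5\theta$.
5. Partition $I$ into blocks of length $d$. Probe each base $r=\lceil L/d\rceil+30$ times at scale $D^3\theta$. Call the block and its levels *heavy* if some probe says YES, and *light* otherwise.
6. For each heavy level $i$, measure $i$ and let $a_i$ be the result. For each light level, set $a_i\leftarrow\lambda$.
7. Set $\widetilde W\leftarrow\mathsf{Sample}(a,2D^8,1)$.
8. Set $s\leftarrow\max(1,\lfloor\frac14\log(N/K)\rfloor)$. Let $\beta$ be the power of two in $[s\widetilde W/N,\,2s\widetilde W/N)$.
9. Partition $I$ into blocks of length $s$. For each block:
   - set $c\leftarrow\beta$;
   - while $c<\lambda$ and at least one of three fresh probes of the base at scale $c$ says YES, double $c$;
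   - set $a_j\leftarrow\max(2^sc,2^j)$ for each light level $j$ of the block.
10. Return $\mathsf{Sample}(a,C_0s2^s,\varepsilon)$.

Lines 3–6 isolate the few levels that can individually affect the result. Line 9 can then treat the remaining levels with unreliable probes, because their errors average out.

In Lemmas 4–6 we assume that $L\le D$, that line 2 has succeeded, and that the conclusions of the preceding lemmas hold. In particular $g_\ell\le\gamma\le2^{16}W$, and (4) gives $g_i\le2^N\gamma$ for every level. Put $\bar g_i=\max(g_i,\gamma/N)$, so that
$$\sum_{i\in I}\bar g_i\le2^{17}W.\tag{6}$$
By Lemma 1, a measurement costs $O(D)$ queries. Except with probability $2\delta$, every measurement of a level $i$ returns a value in $[\bar g_i,2^{16}\bar g_i]$.

The threshold $\theta$ is a pivot taken from a sample, as in randomized selection [11].

**Lemma 4.** *Except with probability $O(\delta)$, lines 3–4 make $O(D^5)$ queries, at most $N/D^2$ levels have $g_i>\theta$, and $\lambda\le D^8W/N$.*

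*Proof.* Rank the levels by decreasing $\bar g_i$. By the Chernoff bounds, the following hold except with probability $3e^{-D^2/12}\le\delta$:

- at most $2D^4$ levels are selected;
- if $|I|>N/D^2$, at least $D^2/2$ levels of rank at most $N/D^2$ are selected;
- fewer than $D^2/2$ levels of rank at most $N/(4D^2)$ are selected.

The first fact bounds the cost. The second shows that $\theta$ is at least the value of $\bar g$ at rank $N/D^2$, when that rank exists. This gives the second claim.

By the third fact, either $\theta=\gamma/N$, or $\theta$ is at most the measured value of a level of rank greater than $N/(4D^2)$. By (6), such a level has $\bar g_i=O(D^2W/N)$. In both cases $\lambda=O(D^7W/N)$, which is at most $D^8W/N$ for large $D_0$. ∎

**Lemma 5.** *Except with probability $O(\delta)$, lines 5–7 make $O(N/d+NL/(td^2))$ queries of width $t$, and:*

- *every light level has $g_i\le\lambda$;*
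- *every heavy level has $a_i\ge g_i$, and these $a_i$ sum to $O(W)$;*
- *$W/2\le\widetilde W\le2W$.*

*Proof.* Line 5 needs only the disjunction of the $r$ probes of a base, which takes $\lceil r/t\rceil$ queries of width $t$. There are $O(N/d)$ blocks, so line 5 has the stated cost.

By (5), a block whose base has area at least $D^4\theta$ is light with probability at most $D^{-r}\le\delta/N$. Suppose that no such block is light. Then (4) gives $g_i\le2^dD^4\theta=\lambda$ at every light level.

Blocks whose base has area at most $\theta$ are heavy independently, each with probability at most $r/D^3\le D^{-2}$. Except with probability $e^{-N/(3D^2)}\le\delta$, at most $2N/D^2$ of them are heavy. Together with Lemma 4, this leaves at most $3Nd/D^2$ heavy levels. Measuring them costs $O(Nd/D)=O(N/d)$ queries. Their values dominate $g_i$ and sum to $O(W)$ by (6).

After line 6 we thus have $a_i\ge g_i\ge2^i$ at every level, and $\sum_ia_i\le D^8W+O(W)$. So $a$ is a $2D^8$-envelope. By Lemma 3, line 7 succeeds except with probability $\delta$, and costs $O(D^{24}L)=O(D^{25})=O(N/d)$ queries. ∎

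**Lemma 6.** *Except with probability $\delta$, line 9 makes $O(N/s)$ queries and produces a $C_0s2^s$-envelope, where $C_0$ is an absolute constant.*

*Proof.* Fix a block with base $i$. Let $y=\min(g_i,\lambda)$, and let $c$ denote the final value in the loop. In this proof $x$ ranges over powers of two.

Stopping at $x<y$ requires three NO answers, so $\Pr[c=x]\le(x/y)^3$. Therefore
$$\mathbb E[y^3/c^2]\le y+\sum_{x<y}x\le3y.$$
Since $\beta$ and $\lambda$ are powers of two, $c\le\max(\beta,\lambda)$. If $y=\lambda$, this gives $c\le\beta+y$. Otherwise $y=g_i$. Reaching $x\ge4\beta$ then requires a YES at each of the scales $x/4$ and $x/2$, which has probability at most $(12y/x)(6y/x)$. In both cases,
$$\mathbb Ec\le2\beta+y+\sum_{x>y}72y^2/x=O(\beta+y).$$

Put $T=c+y^3/c^2$. The variables $T$ of different blocks are independent. There are $O(N/s)$ blocks and $\beta=\Theta(sW/N)$, so by (4) their sum has mean $O(W)$. Each of them satisfies
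$$T\le\beta+\lambda+\lambda^3/\beta^2=O(D^{24}W/N)=O(W/D^6).$$
By the Chernoff bound, $\sum T=O(W)$ except with probability $e^{-\Omega(D^6)}\le\delta$. Assume this event.

A block makes at most $3(1+\log(c/\beta))\le3c/\beta$ probes. The total is $O(W/\beta)=O(N/s)$.

A light level $j$ of the block has $g_j\le\min(2^sg_i,\lambda)\le2^sy$. Hence
$$a_j+g_j^3/a_j^2\le2^j+2^sT.$$
The light levels thus contribute at most $2W+s2^s\sum T$ to the sum in Definition 1. The heavy levels contribute $O(W)$ by Lemma 5. ∎

**Theorem 1.** *For all $0<\varepsilon\le2$, $0<\delta\le1/4$ and $1\le t\le m^{1/60}$, one can compute an $(\varepsilon,\delta)$-approximation of $W$ with*
$$O\left(\log(n+p)+K+\frac{m}{\log(2+m/K)}+\frac{m\log(1/\delta)}{t\log^2m}\right)$$
*NP queries of width $t$, in expected time polynomial in $n$, $p$, $1/\varepsilon$ and $\log(1/\delta)$. With MPE queries, $\log(n+p)$ can be replaced by $\log n$.*

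*Proof.* It suffices to reach failure probability $O(\delta)$, since dividing $\delta$ by a constant changes the bound by a constant factor. Line 1 costs $O(\log p)$ NP queries, or one MPE query. Line 2 costs $O(\log n+L)$ queries.

Suppose first that $L\le D$. By Lemmas 3–6, the output is correct except with probability $O(\delta)$. Line 10 costs $O(s^38^sK)$ queries. This is $O(K)$ if $s=1$. Otherwise $K\le N/16^s$, and it is $O(N/s)$. Since $s=O(d)$, lines 3–10 cost
$$O\left(K+\frac Ns+\frac{NL}{td^2}\right).\tag{7}$$
To make this a worst-case bound, we return 0 if the budget is exceeded or a step is undefined. This happens only on the failure events already counted.

Suppose now that $L>D$. Run lines 1–2 once. Run lines 3–10 independently $4\lceil L/D\rceil+1$ times, with $2^{-D}$ in place of $\delta$, and return the median. Given that line 2 succeeded, a run fails with probability $\eta=O(2^{-D})$, so $4\eta\le2^{-D/2}$. By (2), the median fails with probability at most $\delta$. One run costs $O(D/\varepsilon^2+N+ND/(td^2))$ queries. The last term absorbs $N$ because $t\le\sqrt D$. The total is again bounded by (7).

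It remains to express (7) in terms of $m$. If $\log(1/\varepsilon)\le m$, then $N=\Theta(m)$, $d=\Theta(\log m)$ and $s=\Theta(\log(2+m/K))$, so (7) is $O(Q_t)$. Otherwise $N=O(\varepsilon^{-2})$, and (7) is $O(K)$. Between queries the algorithm only draws random numbers and does arithmetic, in expected polynomial time. ∎

### 4.2 On the number of rounds

A *round* is a set of queries that are all chosen before any of them is answered.

**Theorem 2.** *Fix $\nu\ge1$. If $\max(n,p)\le m^\nu$ and $\varepsilon\ge m^{-1/30}$, the bound of Theorem 1 is attained in $O(1)$ rounds. The hidden constants depend on $\nu$.*

*Proof.* We first make $\mathsf{Locate}$ parallel. Given the current interval $[x',y']$, put $k=\lceil(y'-x')/\sqrt D\rceil$. At each grid point $z=x'+k,x'+2k,\ldots\le y'$, take the majority of $O(\log(D/\eta))$ probes at scale $2^z$. Let $z^*$ be the largest grid point with majority YES, or $x'$ if there is none. Intersect the interval with $[z^*-3,z^*+k+3]$.

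The new interval still contains $\log G$, provided the majority is YES wherever $z\le\log g_i-3$ and NO wherever $z\ge\log g_i+3$. Its length is at most $(y'-x')/\sqrt D+7$. All initial lengths are $D^{O(1)}$, so the length falls below 16 after $O(1)$ rounds. By (5) and (2), the proviso holds throughout except with probability $\eta$. We find $h$ by a noiseless search of the same shape.

Lines 1–2 now cost $O(\sqrt D(L+d))$ queries, which is within (7). When $L\le D$, a measurement costs $O(D^{3/2})$ queries, so all measurements together cost $O(Nd/\sqrt D)=O(N/d)$. Each of lines 3, 5 and 6 treats its levels in parallel.

We replace lines 7–10 by a single round. Multiply the values $a_i$ of line 6 by $8D$, so that $A=O(D^9W)$. Run the trials of Lemma 3, but output $A\cdot\mathbf 1[Z>0]$, which takes one query. Given $i$ and $u$, the mean $\mu$ of $Z$ is at most $1/(8D)\le\varepsilon/8$. Pairwise independence gives $\mu-\mu^2/2\le\Pr[Z>0]\le\mu$. By (3), the mean of a trial lies in $[(1-\varepsilon/4)W,W]$. By the Chernoff bounds, the average of $O(D^9L/\varepsilon^2)=O(D^{12})$ trials is within $\varepsilon W/2$ of $W$ except with probability $\delta$.

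When $L>D$, the repetitions in the proof of Theorem 1 run in parallel. ∎

## 5 On the Limitations of the Oracles

Fix an algorithm that returns an $(\varepsilon,\delta)$-approximation for every $w$, and that accesses $w$ only through at most $q$ MPE queries of width $t$. The queries may be adaptive and need not be random. Assume
$$2^{-n/3}\le\varepsilon\le2,\qquad 2^{-n}\le\delta\le1/4.$$
Then $1/2\le K\le n2^{2n/3}$. Also $q\ge1$, since the algorithm must tell $W=0$ from $W>0$.

### 5.1 From a sum of densities to discrete integration

We embed many sets in one weight function so that each query sees only one of them.

**Lemma 7.** *Let $\kappa,B\ge1$ be integers with $\kappa B\le m/2$, and put $n'=n-\kappa B$. There is a number $0<b\le6B2^{-\kappa}$ with the following property. For unknown sets $X_1,\dots,X_B\subseteq\{0,1\}^{n'}$ of densities $\xi_1,\dots,\xi_B$, one can $(\varepsilon,\delta)$-approximate $b+\sum_j\xi_j$ with at most $q$ tests. Each test asks whether one set $X_j$ meets a union of at most $t$ cells.*

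*Proof.* Put $\Lambda=2^\kappa$. Write $\sigma=(z,x)$, where $z\in[0,\Lambda^B)$ is an integer on $\kappa B$ bits and $x\in\{0,1\}^{n'}$. For $1\le j\le B$, *shell* $j$ consists of the assignments with $\Lambda^{B-j}\le z<\Lambda^{B-j+1}$. On shell $j$, let $w(z,x)=\Lambda^j$ if $x\in X_j$, and $w(z,x)=\Lambda^{j-1}$ otherwise. Let $w(0,x)=\Lambda^B$. All weights are less than $2^p$. Summing over the shells gives
$$W=2^{n'}\Lambda^{B-1}(\Lambda-1)^2\Bigl(b+\sum_j\xi_j\Bigr),\qquad b=\frac B{\Lambda-1}+\frac\Lambda{(\Lambda-1)^2}\le\frac{6B}\Lambda.$$

Consider an MPE query on $V$. If $V$ is empty or meets $\{z=0\}$, the answer is known. Otherwise let $j$ be the largest index of a shell that $V$ meets. The part of $V$ in this shell equals $V\cap\{z<\Lambda^{B-j+1}\}$. The latter condition sets some bits to zero, so this part is a union of at most $t$ cells. So is its projection $V'$ on $x$. The answer is $\Lambda^j$ if $V'$ meets $X_j$, and $\Lambda^{j-1}$ otherwise. ∎

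### 5.2 The cost of tolerance

The next lemma is a form of the classical lower bound for estimating an average [2].

**Lemma 8.** *Let $\alpha\le2^{-10}$, $B\alpha\ge12K$ and $0\le b\le6B\alpha$. Suppose that a procedure reads entries of $y\in\{0,1\}^B$ and $(\varepsilon,\delta)$-approximates $b+\sum_jy_j$ for every $y$.*

1. *If it reads at most $k$ entries, then $k=\Omega(K/\alpha)$.*
2. *If it reads at most $k$ entries equal to 1, then $k=\Omega(K)$.*

*Proof.* Draw the entries independently, either all with mean $\alpha$ or all with mean $\alpha'=(1+128\varepsilon)\alpha<1/2$. Put $\mu=B\alpha$. By the Chernoff bounds, $\sum y_j\le(1+\varepsilon)\mu$ in the first case and $\sum y_j\ge(1+64\varepsilon)\mu$ in the second. Each statement fails with probability at most $e^{-\varepsilon^2\mu/4}\le\delta/64$.

After adding $b$, these two bounds have ratio at least $1+7\varepsilon>(1+\varepsilon)^2$. The output therefore distinguishes the two cases with both errors at most $\delta'=1.1\delta$. So the Kullback–Leibler divergence between the two output laws is at least $(1-2\delta')\ln((1-\delta')/\delta')=\Omega(L)$.

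The entries, listed in the order in which they are first read, form an initial segment of an independent Bernoulli sequence. One term of this sequence has divergence
$$\Delta\le\frac{(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}=O(\varepsilon^2\alpha).$$
One geometric waiting time for a 1 has divergence $\Delta/\alpha$. The output is determined by the coins together with the first $k$ terms in case 1, or the first $k$ waiting times in case 2. Data processing gives $k\Delta=\Omega(L)$ and $k\Delta/\alpha=\Omega(L)$, respectively. ∎

**Lemma 9.** *For every width, $q=\Omega\bigl(K+m/\log(2+m/K)\bigr)$.*

*Proof.* First let $w$ take values in $\{0,1\}$. A query on $V$ can be answered by reading the values in $V$ until a 1 is found. Apply the second part of Lemma 8 with $B=2^n$, $\alpha=2^{-10}$ and $b=0$. Its hypothesis holds once $n$ exceeds a constant, and it gives $q=\Omega(K)$. For smaller $n$, we have $K=O(1)$ and the same conclusion holds.

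Next let $\kappa\ge0$ be the largest integer with $\kappa2^\kappa\lceil12K\rceil\le m/2$. If $\kappa<10$, then $m=O(K)$ and we are done. Otherwise apply Lemma 7 with $B=2^\kappa\lceil12K\rceil$, taking each $X_j$ to be empty or full. A test then reads at most one bit $\xi_j$. The first part of Lemma 8, with $\alpha=2^{-\kappa}$, gives $q=\Omega(K2^\kappa)$. By maximality of $\kappa$, this is $\Omega(m/\kappa)$. Finally, $\kappa\le\log(m/K)$. ∎

### 5.3 The cost of confidence

We now use linearity. The cells on which a sparse set answers NO tend to have an affine hull of small dimension. A random hyperplane avoids this hull with noticeable probability, and the algorithm then fails to see a set of density $1/2$.

**Lemma 10.** $q=\Omega\bigl(mL/(t\log^2m)\bigr)$.

*Proof.* Put $\kappa=\lceil\log m\rceil+10$, $\alpha=2^{-\kappa}$ and $B=\lfloor m/(2\kappa)\rfloor$. If $L\le4$, the claim follows from Lemma 9. It also does if $B=0$, since then $m=O(1)$. So let $L>4$ and $B\ge1$, and suppose for contradiction that
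$$qt(\kappa+2)\le BL/16.\tag{8}$$

*A sparse input.* Run the procedure of Lemma 7 on sets $X_j$ that contain each point independently with probability $\alpha$. The mean of $b+\sum\xi_j$ is at most $7B\alpha\le7\cdot2^{-10}$. By Markov's inequality, this quantity is below $1/18$ with probability at least $7/8$. Since $1+\varepsilon\le3$, the output is below $1/6$ with probability at least $5/8$.

*The hulls are small.* Let $H_j$ be the affine hull of all sets tested against $X_j$ so far with answer NO. Let $r_j=\dim H_j+1$, with $r_j=0$ when $H_j$ is empty. We claim that each test increases $\sum_jr_j$ by at most $t(\kappa+2)$ in conditional expectation.

Fix the coins and the earlier answers, and consider a test on $X_j$. If all its cells lie in $H_j$, nothing changes. Otherwise let $C$ be a cell of largest dimension $v$ among those not contained in $H_j$. A NO answer increases $r_j$ by at most $t(v+1)$. The intersection $C\cap H_j$ is empty or a proper affine subspace of $C$, so $|C\setminus H_j|\ge2^{v-1}$.

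The earlier NO answers on $X_j$ fix only points of $H_j$, and leave the other points independent. The earlier YES answers on $X_j$ form an increasing event. Answers on the other sets are independent of $X_j$. Harris's inequality [13] states that, under a product measure, conditioning on an increasing event cannot raise the probability of a decreasing event. So $X_j$ avoids $C\setminus H_j$ with conditional probability at most $\exp(-\alpha2^{v-1})$. The expected increase is therefore at most
$$t(v+1)\exp(-2^{v-1-\kappa})\le t(\kappa+2).$$
This inequality is immediate for $v\le\kappa+1$. For $v=\kappa+1+k$ with $k\ge1$, it follows from $1+k\le\exp(2^k)$. The claim is proved.

Choose $j$ uniformly and independently of the run. By (8), the final value of $r_j$ has mean at most $L/16$, so it exceeds $L/2$ with probability at most $1/8$. Hence, with probability at least $1/2$, the output is below $1/6$ and $r_j\le L/2$.

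*Hiding a hyperplane.* Independently choose a uniform affine function $f:\mathbb F_2^{n'}\to\mathbb F_2$, and replace $X_j$ by $X_j\cup f^{-1}(0)$. The function $f$ equals 1 throughout $H_j$ with probability $2^{-r_j}$. It equals 1 everywhere with probability $2^{-n'-1}\le2^{-L/2-1}$, because $n'\ge n/2\ge L/2$. So when $r_j\le L/2$, with probability at least $2^{-L/2-1}$ the set $f^{-1}(0)$ avoids $H_j$ and has density at least $1/2$.

In that case, the run with the same coins receives the same answers on the new input. Its output is below $1/6$ while the correct value exceeds $1/2$, which is an error. On the new random input, the error probability is thus at least $2^{-L/2-2}$. This exceeds $2^{-L}=\delta$ because $L>4$, a contradiction. Hence (8) is false, and the lemma follows. ∎

**Theorem 3.** *Let $2^{-n/3}\le\varepsilon\le2$, $2^{-n}\le\delta\le1/4$ and $t\ge1$. Every black-box $(\varepsilon,\delta)$-approximation algorithm needs $\Omega(\log(n+p)+Q_t)$ NP queries of width $t$. With MPE queries of width $t$, it needs $\Omega(\log n+Q_t)$. For $t\le m^{1/60}$, both bounds are tight.*

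*Proof.* Lemmas 9 and 10 give $\Omega(Q_t)$ for both oracles.

For each integer $j$ with $0\le4j\le n+p-1$, there is an instance with $W=16^j$: take a power-of-two number of witnesses, all with the same power-of-two weight. There are at least $(n+p)/4$ such values, and no output is correct for two of them. With its coins fixed, an algorithm making $q$ NP queries has at most $2^q$ outputs. Averaging over the coins gives $2^q\ge\frac34\cdot\frac{n+p}4$. Together with $q\ge1$, this yields $q=\Omega(\log(n+p))$.

For MPE queries, use only the instances with unit weights. The answers are then binary, and the same argument gives $q=\Omega(\log n)$. Tightness is Theorem 1. ∎

Every subset of $\{0,1\}^n$ is a union of cells, so Theorem 3 without the last term of $Q_t$ applies to arbitrary side constraints. When $L\le m^{1/60}$, Theorem 1 with $t=\lfloor m^{1/60}\rfloor$ matches that bound. In this range, no hash family improves on disjunctions of XOR systems by more than a constant factor.

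## 6 Conclusion

We determined the number of threshold-and-XOR queries needed for discrete integration as a joint function of $n$, $p$, $\varepsilon$ and $\delta$. One algorithm improves on both WISH and SWITCH, reaches arbitrary precision, and has a cost symmetric in $n$ and $p$. An optimization oracle saves only the additive term $\log p$, up to constant factors. Disjunctions of XOR systems, by contrast, can save a polynomial factor at high confidence.

Our bounds are not claimed to be tight for $\delta<2^{-n}$ or $\varepsilon<2^{-n/3}$, nor for arbitrary side constraints when $\log(1/\delta)>m^{1/60}$. It also remains to find a version of SWISH with constants small enough for current solvers.
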